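# INTEGRAL REPRESENTATIONS ON ARCS THROUGH A SINGLE ANTIDERIVATIVE

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Zaremba and Porada, in which a linear differential equation supplies the weights of a continuum network representing a target function locally on an arc. The arc is assumed to be $C^2$ and to carry a continuous family of transversal hyperplanes supporting its initial pieces. The target is $C^2$ and vanishes, with its derivative, at the starting point. The proof writes down an antiderivative of the integrand and evaluates it at two points.

## 1. Introduction

Networks with a continuum of hidden units were used by Irie and Miyake (1988) to study function approximation. Explicit representations by rectified linear units in several variables have since been found (Petrosyan *et al.*, 2019; Lee, 2026). For inputs confined to an arc in $\mathbb{R}^N$, Zaremba and Porada (1994) attached one unit to each point of the arc. Their Theorem 1 says that, on a short piece of the arc, a linear differential equation gives the weights of these units.

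Theirs is the only published proof of this theorem known to me, and it is already short. It derives an identity for the solution of the differential equation and integrates it. It then differentiates the network output, an integral whose integrand and upper limit both depend on the input. Finally it compares the two results and integrates a second time.

The proof given here replaces these stages by one identity, formula (7), and one use of the fundamental theorem of calculus. The hypotheses and the conclusion are those of the original theorem. The underlying device is classical: Taylor's formula can be proved by differentiating the Taylor polynomial with respect to its base point (Courant and John, 1965, Ch. 5). The contribution of this paper is a correction term that makes the device work on a curved arc.

The proof is entirely contained in Section 4. Section 5 is a supplement, which uses the same identity to pass from a short piece to the whole arc.

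## 2. Network Architecture

The network has one hidden layer and a linear output without bias. A hidden unit is a pair $(\boldsymbol m,\boldsymbol b)$ of vectors in $\mathbb{R}^N$, and its response to an input $\boldsymbol x$ is

$$H_{\boldsymbol m,\boldsymbol b}(\boldsymbol x)=\max\{(\boldsymbol x-\boldsymbol b)\cdot\boldsymbol m,\ 0\} \tag{1}$$

The inputs lie on a $C^2$ arc $\boldsymbol x(s)$, $s\in\mathbb K=[s_0,s_1]$. Targets are written as functions of $s$, and primes denote derivatives of functions of one variable.

## 3. Integral Representation on an Arc

Given units $H_\sigma$ indexed by $\sigma\in\mathbb K$, a finite signed Borel measure $\mu$ on $\mathbb K$ produces the output

$$F(s)=\int_{\mathbb K}H_\sigma(\boldsymbol x(s))\,\mathrm d\mu(\sigma)$$

The measure *represents* a target $f$ on an interval if $F=f$ there. When $\mu$ has a density, the density is also denoted by $\mu$.

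The simplest case is the line $x(s)=s$ with the units $\max\{s-\sigma,0\}$. By Taylor's formula, a $C^2$ target with $f(s_0)=f'(s_0)=0$ is then represented by the density $f''$. This case appears in (Savarese *et al.*, 2019; Inoue *et al.*, 2020; Macià and Nakamura, 2026).

On a curved arc, the units described below lead to a Volterra equation of the first kind. The standard treatment of such equations (Linz, 1985) would differentiate the output twice and then integrate back twice, which amounts to the argument of Zaremba and Porada. In the next section the output is never differentiated.

## 4. Antiderivative Method for Integral Representations

Following Zaremba and Porada, call a continuous map $\sigma\mapsto\boldsymbol g_\sigma\in\mathbb R^N$ on $\mathbb K$ a *generic function* if it has two properties. First, the hyperplane through $\boldsymbol x(\sigma)$ with normal $\boldsymbol g_\sigma$ supports the convex hull of $\{\boldsymbol x(s):s\le\sigma\}$. Second,

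$$\boldsymbol x'(\sigma)\cdot\boldsymbol g_\sigma=1 \tag{2}$$

As in their theorem, a generic function is taken as given. Their convex separability condition concerns its construction and is not otherwise needed.

Let $H_\sigma$ be the response of the unit $(\boldsymbol g_\sigma,\boldsymbol x(\sigma))$. By (1), $H_\sigma(\boldsymbol x(s))$ is the positive part of

$$k(s,\sigma)=(\boldsymbol x(s)-\boldsymbol x(\sigma))\cdot\boldsymbol g_\sigma$$

There is a $\delta>0$ such that, for $s,\sigma\in\mathbb K$,

$$H_\sigma(\boldsymbol x(s))=\begin{cases}0&\text{if } s\le\sigma\\ k(s,\sigma)&\text{if } \sigma\le s<\sigma+\delta\end{cases} \tag{3}$$

Indeed, $k(\cdot,\sigma)$ does not change sign on $[s_0,\sigma]$, by the support property. It vanishes at $\sigma$ with derivative $1$, so it is nonpositive on that interval. For the second line, choose $\delta$ so that $|\boldsymbol x'(s)-\boldsymbol x'(\sigma)|\sup|\boldsymbol g|<1$ whenever $|s-\sigma|<\delta$. By (2), $\partial k/\partial s=\boldsymbol x'(s)\cdot\boldsymbol g_\sigma$ is then positive in that range.

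Fix any $\delta>0$ for which (3) holds. For $a\in[s_0,s_1)$ put $b=\min\{a+\delta,s_1\}$. The outer product is defined by $[\boldsymbol y\times\boldsymbol z]\boldsymbol v=(\boldsymbol z\cdot\boldsymbol v)\boldsymbol y$.

**Theorem 1** (Zaremba and Porada, 1994). *Let $\boldsymbol x$ be a $C^2$ arc with generic function $\boldsymbol g$, and let $u\in C^2[a,b]$ satisfy $u(a)=u'(a)=0$. Let $\boldsymbol v$ solve the linear initial value problem*

$$\boldsymbol v'+[\boldsymbol g_\sigma\times\boldsymbol x'']\,\boldsymbol v=u''\boldsymbol g_\sigma,\qquad \boldsymbol v(a)=0 \tag{4}$$

*Then $\boldsymbol v'(\sigma)=\mu(\sigma)\boldsymbol g_\sigma$ for a continuous scalar function $\mu$, and*

$$\int_a^b H_\sigma(\boldsymbol x(s))\,\mu(\sigma)\,\mathrm d\sigma=u(s),\qquad a\le s\le b \tag{5}$$

Here $u$ is the function called $f^*$ in the original paper. Equation (5) is its equation (4), where the subscript of $H$ is to be read as the variable of integration.

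The antiderivative in the proof is the first-order Taylor polynomial of $u$ at $\sigma$, plus a term that accounts for the departure of the arc from its tangent line.

*Proof of Theorem 1.* Equation (4) reads $\boldsymbol v'=\mu\boldsymbol g_\sigma$ with $\mu=u''-\boldsymbol x''\cdot\boldsymbol v$. Fix $s$ and put $\boldsymbol r(\sigma)=\boldsymbol x(s)-\boldsymbol x(\sigma)-(s-\sigma)\boldsymbol x'(\sigma)$. By differentiation and by (2), respectively,

$$\boldsymbol r'=-(s-\sigma)\boldsymbol x'',\qquad \boldsymbol r\cdot\boldsymbol g_\sigma=k(s,\sigma)-(s-\sigma) \tag{6}$$

Hence, with $u$, $\boldsymbol r$, $\boldsymbol v$ and $\mu$ evaluated at $\sigma$,

$$\frac{\mathrm d}{\mathrm d\sigma}\Big[u+(s-\sigma)u'+\boldsymbol r\cdot\boldsymbol v\Big]=(s-\sigma)(u''-\boldsymbol x''\cdot\boldsymbol v)+(\boldsymbol r\cdot\boldsymbol g_\sigma)\mu=k(s,\sigma)\,\mu \tag{7}$$

The bracket equals $0$ at $\sigma=a$ and $u(s)$ at $\sigma=s$. Therefore $u(s)=\int_a^s k(s,\sigma)\mu(\sigma)\,\mathrm d\sigma$, which is (5) in view of (3). ■

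The proof applies unchanged if $\boldsymbol x'$ and $u'$ are only absolutely continuous and $\boldsymbol g$ is only bounded and measurable. In that case $\boldsymbol v$ and the bracket are absolutely continuous, (4) and (7) hold almost everywhere, and $\mu$ is integrable.

## 5. Continuation along the Arc

Zaremba and Porada outline how to cover the whole arc in steps of length $\delta$. Each step cancels the initial slope of the residual with a point mass and then applies Theorem 1. However, a unit carrying a point mass may switch off farther along the arc and leave a corner in a later residual. For example, take $\boldsymbol x(s)=(\cos s,\sin s)$ on $[0,\pi]$ and $\boldsymbol g_\sigma=\boldsymbol x(\sigma)+\boldsymbol x'(\sigma)$. Then $H_0(\boldsymbol x(s))=\max\{\cos s+\sin s-1,0\}$ has a corner at $\pi/2$.

When (7) is read as an equality of measures, it covers such residuals and also produces the point masses.

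**Theorem 2.** *Let $\boldsymbol x$ be a $C^2$ arc with generic function $\boldsymbol g$. A target $f$ is represented on all of $\mathbb K$ by a finite signed measure on the units $H_\sigma$ if and only if $f(s_0)=0$ and $f$ is a difference of two Lipschitz convex functions.*

In particular, every $C^2$ target vanishing at $s_0$ is represented. For the line, the result is the known correspondence between weights and second derivatives (Savarese *et al.*, 2019). The addition of a quadratic in the proof is a standard device for differences of convex functions (Hartman, 1959).

*Proof of Theorem 2.* Let $\mathcal D$ be the vector space of differences of Lipschitz convex functions on $\mathbb K$, and let $M=\max|\boldsymbol x''|\max|\boldsymbol g|$. The function $H_\sigma(\boldsymbol x(s))+Ms^2/2$ is the maximum of $k(s,\sigma)+Ms^2/2$ and $Ms^2/2$. It is therefore convex and Lipschitz in $s$, with a constant independent of $\sigma$. Integrating against the positive and negative parts of a measure shows that every output lies in $\mathcal D$. By (3), every output vanishes at $s_0$.

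Conversely, let $f\in\mathcal D$ with $f(s_0)=0$. Suppose that some output $F$ agrees with $f$ on $[s_0,a]$, where $a<s_1$. For $a=s_0$ one can take $F=0$. The residual $u=f-F$ lies in $\mathcal D$ and vanishes at $a$. Its right derivative $p$ on $[a,b)$ is right-continuous and of bounded variation. Hence $p(\sigma)=\nu([a,\sigma])$ for a finite signed measure $\nu$ on $[a,b)$.

Put $\boldsymbol z(\sigma)=\int_{[a,\sigma]}\boldsymbol g\,\mathrm d\nu$. The linear equation

$$\boldsymbol w'=-\big(\boldsymbol x''\cdot(\boldsymbol z+\boldsymbol w)\big)\boldsymbol g_\sigma,\qquad\boldsymbol w(a)=0$$

has continuous coefficients and a bounded measurable forcing term, so it has an absolutely continuous solution. Set $\boldsymbol v=\boldsymbol z+\boldsymbol w$, with the conventions $p(a-)=0$ and $\boldsymbol v(a-)=0$. Then, on $[a,b)$,

$$\mathrm d\boldsymbol v=\boldsymbol g_\sigma\,\mathrm d\mu,\qquad\text{where}\quad\mathrm d\mu=\mathrm d\nu-(\boldsymbol x''\cdot\boldsymbol v)\,\mathrm d\sigma$$

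Fix $s\in[a,b)$. The factors $s-\sigma$ and $\boldsymbol r$ are $C^1$ in $\sigma$, so the product rule holds for Stieltjes measures. With (6) it gives

$$\mathrm d\big[u+(s-\sigma)p+\boldsymbol r\cdot\boldsymbol v\big]=(s-\sigma)\,\mathrm d\mu+(\boldsymbol r\cdot\boldsymbol g_\sigma)\,\mathrm d\mu=k(s,\sigma)\,\mathrm d\mu$$

Integrating over $[a,s]$ and using (3) shows that $\mu$ represents $u$ on $[a,b)$, and by continuity on $[a,b]$. The output of $\mu$ vanishes on $[s_0,a]$, again by (3). Adding $\mu$ to the previous measure thus represents $f$ on $[s_0,b]$. Finitely many such steps reach $s_1$. ■

## 6. Conclusions

For a $C^2$ arc with a given generic function, the local representation theorem of Zaremba and Porada follows from the product rule and one evaluation of an antiderivative. The argument needs no first integral of the differential equation, no differentiation of a parameter-dependent integral and no change in the order of integration.

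Taylor's formula is not assumed either. For $x(s)=s$ one has $\boldsymbol r=0$, and (7) becomes the classical one-line proof of that formula. The general theorem costs just one more term, $\boldsymbol r\cdot\boldsymbol v$, than this special case.
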